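# V-structures and the Finite-Sample Optimality of Causal Effect Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

In a discrete Bayesian network, a causal effect can be estimated by fitting the probability tables and marginalising. This is efficient to leading order in the sample size $N$. For a binary v-structure, however, the unadjusted estimator is known to win when an edge is weak and to lose when it is strong. We determine, for every DAG and among all estimators with the same expectation, whether marginalisation can be beaten and whether the gain must be paid for elsewhere.

If no v-structure lies among the ancestors of the outcome, marginalisation is best at every sample size. Otherwise, for all large $N$, a single estimator beats it throughout any given compact set of generic parameter values. The largest variance reduction over a window of width $N^{-1/2}$, with no loss in the rest of that set, has exact order $N^{-5/2}$, $N^{-2}/\log N$ or $N^{-2}$, according to whether an integer $\rho$ is one, two or larger. We show that $\rho$ is a maximum flow determined by the DAG and the numbers of states. The graph therefore decides whether a trade-off between weak and strong edges is unavoidable, even where it cannot select a best estimator.

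## 1 Introduction

A causal directed acyclic graph (DAG) usually offers several formulas for the same causal effect, which agree in the population and differ in a finite sample. To leading order in the sample size, the choice between them is well understood. The graph singles out the adjustment set with the smallest asymptotic variance (Henckel et al., 2022; Rotnitzky and Smucler, 2020; Witte et al., 2020). It also determines which variables an efficient estimator needs (Guo et al., 2023). For discrete data the efficiency bound is attained by the marginalisation estimator $M$, which inserts observed conditional frequencies into the truncated factorisation.

Kuipers and Moffa (2020) showed that this picture changes beyond leading order. For the binary v-structure $X\to Y\leftarrow Z$ they compared $M$ with the raw difference in proportions. The raw estimator has the lower variance, by an amount of order $N^{-2}$, until the strength of the edge $Z\to Y$ crosses a threshold of order $N^{-1/2}$. They concluded that graphical criteria alone cannot choose the estimator.

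Their example raises three questions for a general DAG. When can $M$ be beaten at all? When it can, must the gain be paid for at other parameter values, as in their crossover? If not, how much can be gained for free? Comparing particular formulas cannot settle these questions, so we compare $M$ with every estimator that has the same expectation. Fixing the expectation rules out trading bias for variance.

The answers depend on one integer $\rho$, which we call the flow number. When $\rho=0$, nothing can be gained. When $\rho$ is 1 or 2, $M$ can be improved uniformly on compact sets of generic parameters, but a gain of order $N^{-2}$ forces a crossover. When $\rho\geq3$, a gain of that order is free. The binary v-structure has $\rho=1$, and one more independent binary parent of $Y$ raises it to 4.

The closest earlier result is the ancillarity paradox of Brown (1990). In Gaussian regression on at least three random covariates, shrinking the slopes improves the estimate of the intercept. Spiess (2017) gave a version for treatment effects. For two-stage adjustment with a known propensity score, Mou et al. (2022) obtained finite-sample bounds up to constant factors. In curved exponential families, classical theory shows that the bias-corrected maximum likelihood estimator minimises the $N^{-2}$ term of the variance among bias-corrected efficient estimators built from a fixed smooth function of the frequencies (Ghosh and Subramanyam, 1974; Efron, 1975). Kano (1997) studied the next term. The estimators that gain most here vary on the scale $N^{-1/2}$ and lie outside that class. To our knowledge, the classification of DAGs, the three rates and the flow formula are new.

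We borrow several tools. The covariance expansion follows Bhattacharyya (1946). The divergence inequalities and the special role of dimensions one and two come from Brown (1971) and Stein (1981). Leaving observations out to preserve an expectation is familiar from covariate adjustment (Wu and Gagnon-Bartsch, 2018).

## 2 Causal Estimates for a Discrete Network

### 2.1 Marginalisation and its Competitors

List the nodes of the DAG in a topological order. Node $v$ has states $0,\dots,k_v-1$ with $k_v\ge2$, and $\Omega$ is the set of joint states $z$. The exposure $X$ and outcome $Y$ are distinct binary nodes, with a directed path from $X$ to $Y$. We count $Y$ among its own ancestors.

A *row* $r=(v,a)$ is a node together with a configuration of its parents. Let $1_r$ indicate $z_{\mathrm{pa}(v)}=a$, and let $1_{rb}$ indicate that in addition $z_v=b$. The parameters are

$$\theta_{rb}=p(z_v=b\mid z_{\mathrm{pa}(v)}=a),\qquad b\geq1 .$$

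They range over the open set $\Theta\subset\mathbb R^d$ on which the joint distribution $p_\theta$ is positive. The causal effect

$$\tau(\theta)=p(Y=1\mid \mathrm{do}(X=1))-p(Y=1\mid \mathrm{do}(X=0))$$

is a polynomial, affine in the table of each node.

From independent observations $z^1,\dots,z^N$ we form $M=\tau(\hat\theta)$. Here $\hat\theta$ contains the observed conditional frequencies, with a uniform distribution in any unobserved row. If unobserved rows were given their true values instead, averaging over the nodes in reverse order would return exactly $\tau$. The bias of $M$ is therefore exponentially small on compact subsets of $\Theta$.

A *competitor* is any function $T$ of the sample with $E_\theta[T]=E_\theta[M]$ for all $\theta\in\Theta$. Its *gain* is the reduction in variance, or equivalently in mean squared error,

$$\Delta_T(\theta)=V_\theta[M]-V_\theta[T].$$

### 2.2 The Flow Number

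A *pattern* is a non-zero element $a\in\Omega$, and its support is the set of nodes with $a_v\neq0$. In a binary network, patterns are just non-empty sets of nodes. A node $w$ of the support is the *head* of $a$ if all the other nodes of the support are parents of $w$. A pattern has at most one head. (Node sets with a head are those recorded by the characteristic imset of Studený et al., 2010.)

Call a node *relevant* if it has a directed path to $Y$, possibly of length zero, that does not contain $X$. We define a directed graph on the patterns.

- The *sources* are the patterns supported within the parents of a relevant node.
- The *sinks* are the patterns with no head.
- A pattern $a$ with head $w$ points to every pattern $a'$ that is supported within $\mathrm{pa}(w)$ and has $a'_u\geq a_u$ for all $u\in\mathrm{pa}(w)$.

The *flow number* $\rho$ is the largest number of vertex-disjoint directed paths from sources to sinks. A pattern that is both a source and a sink counts as a path. Only patterns supported within a parent set can occur, so $\rho$ is computable in time polynomial in the size of the probability tables. Here are some examples, with binary nodes unless stated.

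| DAG | $\rho$ |
|---|---|
| $Z\to X\to Y$ and $Z\to Y$ | $0$ |
| The same, with two more root parents of $X$ | $2$ |
| $X\to Y\leftarrow Z$, where $Z$ has $k$ states | $k-1$ |
| $X\to Y$, with two more root parents of $Y$ | $4$ |

Define

$$\varepsilon_N=\begin{cases}N^{-1/2}&\rho=1,\\ 1/\log N&\rho=2,\\ 1&\rho\geq3.\end{cases}$$

**Theorem 1.**

**(a)** *We have $\rho=0$ exactly when no ancestor of $Y$ is the collider of a v-structure. In that case $\Delta_T(\theta)<0$ for every $N$, every $\theta$ and every competitor $T\neq M$.*

**(b)** *If $\rho\ge1$, there is an open set $\Theta^*\subset\Theta$ of full measure with the following property. Let $K\subset\Theta^*$ be compact, let $\theta_0$ be an interior point of $K$, and let $B_N$ be the ball of radius $N^{-1/2}$ about $\theta_0$. There are $c,C>0$ such that, for all large $N$:*

1. *Some competitor has $\Delta_T\geq cN^{-3}$ throughout $K$ and $\Delta_T\geq c\,\varepsilon_NN^{-2}$ throughout $B_N$.*
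2. *Every competitor with $\Delta_T\ge0$ throughout $K$ has $\min_K\Delta_T\le CN^{-3}$, and its average gain over $B_N$ is at most $C\varepsilon_NN^{-2}$.*

Part (b) is the main result, and is proved in Section 3. The optimality in part (a) is a classical completeness argument.

*Proof of (a).* Without such a v-structure, the parents of every ancestor are pairwise adjacent. Every pattern reachable from a source is supported within one of these parent sets, so its last node is a head. Hence $\rho=0$.

Conversely, suppose all patterns supported within $\mathrm{pa}(v)$ are reachable, and let $w\in\mathrm{pa}(v)$. A pattern with support $\{w\}$ points to all patterns supported within $\mathrm{pa}(w)$. Starting from $v=Y$, we thus reach all patterns supported within the parents of any ancestor. Two non-adjacent parents then supply a reachable sink.

A DAG without v-structures defines the same model as its undirected skeleton (Lauritzen, 1996). For positive distributions this is a full exponential family, in which the joint counts of each node and its parents are complete and sufficient. Fix the tables of the non-ancestors. Since $M$ is a function of these counts for the ancestors, completeness gives $E[T\mid\text{counts}]=M$. Hence $\Delta_T=-E[(T-M)^2]$. ∎

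### 2.3 Difference in Variances

Below, $c$ and $C$ denote positive constants. They may depend on the graph, on a compact set of parameters and on fixed auxiliary functions. They never depend on $N$, on the point in the compact set or on the competitor. The same applies to $O(\cdot)$.

**The Hessian.** Let $\mathcal P$ be the set of all positive distributions on $\Omega$. At $p\in\mathcal P$, give the functions with mean zero the inner product $\langle f,g\rangle=E_p[fg]$. Define the gradient and Hessian of a smooth function $u$ on $\mathcal P$ by

$$u(p(1+f))=u(p)+\langle\nabla u,f\rangle+\tfrac12\langle f,\nabla^2u\,f\rangle+O(\|f\|^3).$$

At $p=p_\theta$, the tangent space $\mathcal T$ of the model has the basis $s_{rb}=1_{rb}-\theta_{rb}1_r$. Functions from different rows are orthogonal. Let $\mathcal N$ be the orthogonal complement of $\mathcal T$.

For any $p\in\mathcal P$, write $\theta(p)$ for its conditional probabilities given the parents. At a point of the model,

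$$\theta_{rb}(p(1+f))=\theta_{rb}+\frac{\langle s_{rb},f\rangle}{p(r)\,(1+E[f\mid r])}.\tag{1}$$

Put $\mu(p)=\tau(\theta(p))$, so that $M=\mu(\hat p)$ whenever the empirical distribution $\hat p$ is positive. Let

$$\phi_r=\frac1{p(r)}\sum_b\frac{\partial\tau}{\partial\theta_{rb}}\,s_{rb},\qquad H=\nabla^2\mu .$$

By (1), $\nabla\mu=\sum_r\phi_r\in\mathcal T$. The quadratic term of $\mu(p(1+f))$ is $-\sum_r\langle\phi_r,f\rangle E[f\mid r]$, plus a quadratic form in the $\langle s_{rb},f\rangle$. Polarising gives

$$Hn=-\sum_rE[n\mid r]\,\phi_r\in\mathcal T\qquad\text{for }n\in\mathcal N .\tag{2}$$

Let $\rho(\theta)$ be the rank of $H$ restricted to $\mathcal N$. Appendix A links it to the graph.

**Proposition 2.** *We have $\rho(\theta)\le\rho$ everywhere, with equality outside a proper algebraic subset of $\Theta$.*

**The Constraints.** Take a node $v$, a state $b\ge1$ and a configuration $y$ of all earlier nodes. Let $y^0$ be $y$ with the non-parents of $v$ set to zero. Index by $l$ the triples $(v,b,y)$ with $y\ne y^0$, and define

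$$Q_l(p)=p(y,b)\,p(y^0)-p(y^0,b)\,p(y)=p(y)\,p(y^0)\,\{p(b\mid y)-p(b\mid y^0)\}.$$

The numbers $p(b\mid y^0)$ and the differences in braces form global coordinates on $\mathcal P$. The model is the set where the differences vanish. The gradients $n_l=\nabla Q_l$ therefore form a basis of $\mathcal N$.

We can shrink all the differences to zero along a straight line without leaving the coordinate domain. Integrating along that line shows that any smooth function vanishing on the model is a combination of the $Q_l$ with smooth coefficients.

Define $D_lg=\langle Hn_l,\nabla g\rangle$. By (2) this differentiates in a direction tangent to the model. So the $D_l$ are vector fields on $\Theta$, with rational coefficients, and they span a space of dimension $\rho(\theta)$. We write $|Dg|^2=\sum_l(D_lg)^2$.

**The Covariance.** Write a competitor as $T=M-U/N$. Then

$$N^2\Delta_T=J[U]-V[U],\qquad J[U]=2N\,\mathrm{Cov}[M,U].\tag{3}$$

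The function $u(p)=E_p[U]$ vanishes on the model, so $u=\sqrt N\sum_lQ_l\beta_l$ for smooth functions $\beta_l$.

**Lemma 3.** *For any such representation, and with $\sigma^2=V[U]$, we have on compact subsets of $\Theta$*

$$J[U]=\frac2{\sqrt N}\sum_lD_l\beta_l+O\Big(\frac{\sigma}{\sqrt N}\Big),\qquad|\beta|\le C\sigma .\tag{4}$$

*Proof.* Expanding $u(p(1+f))=E_p[U\prod_i(1+f(z^i))]$ gives

$$\langle\nabla u,f\rangle=E\Big[U\sum_if(z^i)\Big],\qquad\langle f,\nabla^2u\,g\rangle=E\Big[U\sum_{i\ne j}f(z^i)g(z^j)\Big].\tag{5}$$

Let $\eta_i=1\{\cdot=z^i\}/p-1$, so that $\langle\eta_i,f\rangle=f(z^i)$ and $\hat p=p(1+N^{-1}\sum_i\eta_i)$. Since $M$ is bounded, its second-order Taylor remainder is $O(|\hat p-p|^3)$ for every sample. Therefore

$$M=\text{constant}+\frac1N\sum_i\nabla\mu(z^i)+\frac1{2N^2}\sum_{i\ne j}\langle\eta_i,H\eta_j\rangle+O_{L^2}(N^{-3/2}),$$

where the centred diagonal terms are part of the remainder. Applying (5) in an eigenbasis of $H$ yields

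$$J[U]=2\langle\nabla\mu,\nabla u\rangle+\frac1N\operatorname{tr}(H\nabla^2u)+O(\sigma/\sqrt N).\tag{6}$$

On the model,

$$\nabla u=\sqrt N\sum_l\beta_ln_l,\qquad\nabla^2u=\sqrt N\sum_l\big(\beta_l\nabla^2Q_l+n_l\otimes\nabla\beta_l+\nabla\beta_l\otimes n_l\big).\tag{7}$$

The first term of (6) vanishes because $\nabla\mu\in\mathcal T$. By (5) and the Cauchy–Schwarz inequality, $\|\nabla u\|\le\sqrt N\sigma$, so $|\beta|\le C\sigma$. Substituting (7) into the trace gives (4). ∎

## 3 Asymptotic Behaviour

Suppose $\rho\ge1$ and put $s=\min(\rho,3)$. By Proposition 2, some coordinate $\theta_*$ of $\theta$ has $|D\theta_*|\not\equiv0$. We take

$$\Theta^*=\{\theta:\ \rho(\theta)\ge s,\ |D\theta_*|>0\},$$

which is open and has full measure.

### 3.1 Limits on the Gain

Let $\psi$ be a Lipschitz function supported in a fixed closed ball inside $K$. Multiply (3) by $\psi^2$, insert (4) and integrate by parts. The resulting integrand is at most

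$$CN^{-1/2}\sigma|\psi|\,(|D\psi|+|\psi|)-\sigma^2\psi^2 .$$

Maximising over $\sigma$ shows that every competitor obeys

$$\int\psi^2\,N^2\Delta_T\,\mathrm d\theta\le\frac CN\int\big(|D\psi|^2+\psi^2\big)\,\mathrm d\theta .\tag{8}$$

A fixed $\psi$ gives $\min_K\Delta_T\le CN^{-3}$. If $\Delta_T\geq0$ on $K$ and $\psi=1$ on $B_N$, then the average of $N^2\Delta_T$ over $B_N$ is at most

$$CN^{d/2-1}\int\big(|D\psi|^2+\psi^2\big)\,\mathrm d\theta .\tag{9}$$

It remains to choose $\psi$. Write $h=\sqrt N(\theta-\theta_0)$.

**Flow at Least Three.** A fixed bump function of $h$ makes (9) bounded.

**Flow Two.** Split $h=(h',h'')$ orthogonally, with $h'$ in the plane spanned by the fields at $\theta_0$. For $2\le R\le N^{1/5}$ take $\psi=\psi_1(h')\psi_2(h'')$, where $\psi_2$ is a fixed bump and

$$\psi_1(h')=\min\Big\{1,\Big(1-\frac{\log|h'|}{\log R}\Big)_+\Big\}.$$

The squared gradient of $\psi_1$ integrates to $2\pi/\log R$. The support of $\psi$ has $h$-volume $O(R^2)$, and on it the $h''$-components of the fields are $O(R/\sqrt N)$. Hence (9) is at most

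$$C\Big(\frac1{\log R}+\frac{R^4}N\Big),\tag{10}$$

which is $O(1/\log N)$ for $R=N^{1/5}$.

**Flow One.** Near $\theta_0$, all the fields are smooth multiples of one non-vanishing field. Choose smooth coordinates $(t,t')$, centred at $\theta_0$, in which that field is $\partial/\partial t$. Take $\psi=\psi_1(t)\psi_2(\sqrt N\,t')$ for suitable fixed bumps. Then $|D\psi|$ is bounded and the support has volume $O(N^{-(d-1)/2})$, so (9) is $O(N^{-1/2})$.

This proves statement 2 of Theorem 1(b).

### 3.2 A Better Estimator

Each $Q_l$ is quadratic, so $Q_l(p)=E_p[q_l(z^1,z^2)]$ for a symmetric kernel $q_l$. For the binary v-structure there is a single $Q_l$, the covariance of $X$ and $Z$. Given functions $\gamma_l$ on the closed simplex, define

$$U=\frac{\sqrt N}{N(N-1)}\sum_{i\ne j}\sum_lq_l(z^i,z^j)\,\gamma_l(\hat p^{-ij}),\tag{11}$$

where $\hat p^{-ij}$ is the empirical distribution without observations $i$ and $j$. By independence,

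$$E_p[U]=\sqrt N\sum_lQ_l(p)\beta_l(p),\qquad\beta_l(p)=E_p[\gamma_l(\tilde p)],$$

with $\tilde p$ the empirical distribution of $N-2$ observations. So $M-U/N$ is a competitor for any choice of $\gamma$. We combine two such corrections, whose moments are computed in Appendix B.

**A Global Correction.** Take $\gamma_l=N^{-1/2}g_l$, where $g_l$ is smooth and equals $e^{\alpha\theta_*}D_l\theta_*$ on the model near $K$. For a large enough constant $\alpha$ and all large $N$, the resulting statistic $U_0$ satisfies

$$J[U_0]\ge c/N,\qquad V[U_0]\le C/N\qquad\text{on }K.\tag{12}$$

**A Local Correction.** Let $L:\Theta\to\mathbb R^s$ be smooth, and let $O$ be an open set on which the matrix $(D_lL_i)$ has rank $s$. On $O$, let $m_j=\sum_lA_{lj}n_l$ be the shortest normal vectors satisfying

$$\sum_lA_{lj}\,D_lL_i=\delta_{ij}.\tag{13}$$

They depend smoothly on $\theta$. Regard $L$ and $A$ as functions of $p$ through $\theta(p)$.

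Choose a smooth cutoff $0\le\chi\le1$ with compact support in $\{p\in\mathcal P:\theta(p)\in O\}$. Outside a neighbourhood of this support, alter $L$ and $A$ so that they are smooth on the closed simplex. Put $\xi=\sqrt NL$ and $[h]=(1+|h|^2)^{1/2}$. For a smooth vector field $F$ on $\mathbb R^s$, let $U_1$ be (11) with

$$\gamma_l=\chi^4\sum_jA_{lj}F_j(\xi).$$

This construction and the next lemma apply for any positive integer $s$.

**Lemma 4.** *Suppose that on the range of $\xi$, the field $F$ and its first two derivatives are $O(\bar F)$, where $\bar F(h)=\varepsilon[h]^{-b}$ with $0<\varepsilon\le1$ and $0\le b\le2$. Both $F$ and $\varepsilon$ may depend on $N$. Put $\omega=(\chi+N^{-1/2})^3\bar F(\xi)$. Then, on compact subsets of $\Theta$,*

$$V[U_1]\le C\omega^2,\qquad J[U_1]=2E\big[\chi(\tilde p)^4\operatorname{div}F(\xi(\tilde p))\big]+O(\omega/\sqrt N),\qquad E[\omega(\tilde p)^2]\ge c\,\omega^2 .$$

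*Suppose also that $F$ is fixed, that $\theta_N\to\theta$ with $\chi(p_\theta)>0$, and that $\xi(p_{\theta_N})\to h$. Then, under $\theta_N$,*

$$J[U_1]\to2\chi^4E[\operatorname{div}F(\zeta)],\qquad V[U_1]\to\chi^8E\Big\|\sum_jF_j(\zeta)m_j\Big\|^2,\tag{14}$$

*where $\zeta$ is Gaussian with mean $h$ and covariances $\langle\nabla L_i,\nabla L_j\rangle$.*

Return to $s=\min(\rho,3)$ and choose $F$ as follows.

| $s$ | $F(h)$ | $\bar F(h)$ | Lower bound on $\operatorname{div}F$ |
|---|---|---|---|
| 1 | $\varepsilon_N\arctan h$ | $\varepsilon_N$ | $\varepsilon_N[h]^{-2}$ |
| 2 | $\varepsilon_N(1+\varepsilon_N\log[h])\,h/[h]^2$ | $\varepsilon_N/[h]$ | $\varepsilon_N[h]^{-4}+\varepsilon_N^2[h]^{-2}$ |
| 3 | $h/[h]^2$ | $1/[h]$ | $[h]^{-4}+[h]^{-2}$ |

For $s=2$, the factor $1+\varepsilon_N\log[h]$ is bounded on the range of $\xi$, because $|\xi|\le C\sqrt N$. In all three cases

$$\operatorname{div}F\ge\varepsilon_N[h]^{-4}+\bar F^2-\frac1N,\qquad\omega^2\le C\Big(\chi^4\bar F(\xi)^2+\frac1N\Big).$$

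Let $K_0\subset K\cap O$ be compact, and choose $\chi=1$ near the distributions $p_\theta$ with $\theta\in K_0$. Let $I_N$ be the indicator of the set

$$\{\theta\in K_0:\ |L(\theta)|\le N^{-1/2}\}.$$

On this set, $\chi(\tilde p)=1$ and $|\xi(\tilde p)|\le C$ with probability at least one half. Lemma 4 now gives

$$J[U_1]\ge c\,\varepsilon_NI_N+c\,\omega^2-C/N,$$

after absorbing the term $O(\omega/\sqrt N)$ into the last two terms.

For $U=t_0U_0+t_1U_1$ with $t_0,t_1>0$, equations (3) and (12) yield

$$N^2\Delta_T\ge\frac{ct_0-Ct_0^2-Ct_1}N+(ct_1-Ct_1^2)\,\omega^2+ct_1\varepsilon_NI_N .$$

Choosing first $t_0$ and then $t_1$ small, we obtain

$$N^2\Delta_T\ge c/N+c\,\varepsilon_NI_N\qquad\text{on }K.\tag{15}$$

Finally, take $L$ linear in $\theta-\theta_0$, of norm at most one, and mapping the span of the fields at $\theta_0$ onto $\mathbb R^s$. Take $K_0$ to be a small closed ball about $\theta_0$. Then $I_N=1$ on $B_N$ for large $N$. This proves statement 1 and completes the proof of Theorem 1. ∎

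### 3.3 The Size of the Gain

At $\theta_0$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the non-zero squared singular values of $H$ restricted to $\mathcal N$, and let $\kappa$ be their sum. Appendix C proves the following.

**Theorem 5.**

**(a)** *For every $\theta_0\in\Theta$, we have $N^2\sup_T\Delta_T(\theta_0)\to\kappa$, where the supremum is over all competitors.*

**(b)** *Let $K\subset\Theta^*$ be compact, let $\theta_0\in K$, and suppose $\kappa>2\lambda_1$. Restrict the supremum to competitors with $\Delta_T>0$ throughout $K$. Then*

$$\liminf_{N\to\infty}N^2\sup_T\Delta_T(\theta_0)\ \ge\ (\kappa-2\lambda_1)^2\,E\Big[\frac1{\sum_j\lambda_jG_j^2}\Big]\ \ge\ \kappa-4\lambda_1,$$

*where the $G_j$ are independent standard normal variables.*

When many of the $\lambda_j$ are comparable to $\lambda_1$, almost all of the attainable gain is therefore free.

### 3.4 The V-structure Revisited

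Consider $X\to Y\leftarrow Z$, where $Z$ has $k$ states. Write $p_X=p(X=1)$ and $\theta_{xj}=p(Y=1\mid X=x,Z=j)$. The normal vectors are $n=(X-p_X)g(Z)$ with $E[g]=0$, and (2) becomes

$$Hn=-\sum_{x,j}n(x,j)\,\frac{2x-1}{p(X=x)}\,1\{X=x,Z=j\}\,(Y-\theta_{xj}).$$

This map is injective at every $\theta$. The associated field moves $\theta_{1j}$ at a speed proportional to $g(j)\theta_{1j}(1-\theta_{1j})$. Taking $\theta_*=\theta_{10}$ gives $\Theta^*=\Theta$, so no parameter values are excluded.

These speeds cannot all be equal unless $g=0$, because $g$ has mean zero. We may therefore use $L_i=\theta_{1i}-\theta_{10}$ for $i\le s$, with $K_0=K$, in (15). A single estimator then beats $M$ throughout $K$, and gains order $\varepsilon_NN^{-2}$ whenever the edge $Z\to Y$ is weak, whatever the remaining parameters in $K$.

When the edge has no effect, write $\theta_{xj}=\pi_x$. All $k-1$ squared singular values then equal

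$$\lambda=\frac{\pi_1(1-\pi_1)(1-p_X)}{p_X^2}+\frac{\pi_0(1-\pi_0)\,p_X}{(1-p_X)^2}.$$

For $k=2$, the advantage of the raw estimator computed by Kuipers and Moffa (2020) is $\lambda/N^2$ to this order. Theorem 5(a) shows that no competitor does better there. By Theorem 1, only a fraction of order $N^{-1/2}$ of that advantage can be kept over a window without a loss elsewhere. For $k\ge4$, Theorem 5(b) keeps $(k-3)\lambda$ out of the attainable $(k-1)\lambda$.

## 4 Implications for causal discovery

One reason to learn structure from the data is to use an edge when it is strong and to ignore it when it is weak. The results above limit every way of doing so that preserves the expectation, whether it relies on tests, scores or model averaging.

**Corollary 6.**

**(a)** *If $\rho\ge1$, then for all large $N$ no competitor has the smallest variance at every $\theta$.*

**(b)** *Let $\rho\in\{1,2\}$, $\theta_0\in\Theta^*$ and $g>0$. There are $g',C>0$ such that, for all large $N$, any competitor with average gain at least $gN^{-2}$ over $B_N$ loses at least $g'N^{-2}$ at some point within distance $CN^{-1/2}$ of $\theta_0$.*

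*Proof.* (a) Suppose uniformly best competitors exist for infinitely many $N$. Along these $N$, their gains are non-negative and $N^2\Delta_T(\theta)\to\kappa(\theta)$ by Theorem 5(a). This limit is positive almost everywhere. Fatou's lemma then contradicts (8) for a fixed $\psi$.

(b) Use the test function behind (10), with any plane containing the fields at $\theta_0$. For fixed $R$, (8) gives $\int\psi^2N^2\Delta_T\,\mathrm dh\le C/\log R+o(1)$. The unit ball contributes at least $g$ times its volume. For $R$ large enough, the rest of the bounded support must contribute a negative amount bounded away from zero. ∎

The crossover in the binary v-structure is thus forced by the graph, and is not peculiar to the two estimators originally compared. Once $\rho\geq3$ it can be avoided.

**Adjustment Estimators.** The upper bounds in Theorems 1(b) and 5(a), and Corollary 6(b), also hold for estimators whose expectation is within $O(N^{-7})$ of that of $M$ on a cube about $\theta_0$. Indeed, $u_0(\theta)=E_\theta[U]$ is then $O(N^{-6})$, and is a polynomial of degree at most $N$ in each coordinate. By Markov's inequality for polynomials, its first two derivatives are $O(N^{-2})$. Factoring $u(p)-u_0(\theta(p))$ in place of $u$ adds only $O(N^{-2})$ to $J[U]$. The bound $|\beta|\le C\sigma$ is unchanged, because the extra gradient is tangent.

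This covers the frequency estimator of every valid adjustment set, whose bias is exponentially small by the argument of Section 2.1.

## 5 Discussion

For every fully observed discrete DAG, the flow number determines whether marginalisation can be improved, and the order of the improvement that costs nothing on a compact set of generic parameters. V-structures among the ancestors of the outcome are the only obstruction to exact optimality.

This includes v-structures that leading-order theory discards. A node that affects $Y$ only through $X$ does not enter $M$, yet it can raise the flow number, as the first two examples in Section 2.2 show.

Neither restriction on the parameter set in Theorem 1(b) can be dropped. First, no estimator dominates $M$ on all of $\Theta$, a feature of finite sample spaces noted for binomial problems by Johnson (1971). To see this, give the rows independent symmetric Dirichlet priors with parameter $\delta$. The posterior mean $M_\delta$ of $\tau$ tends to $M$ for every sample as $\delta\to0$. The Bayes risk of any $T$ exceeds that of $M$ by a positively weighted sum of the terms $(T-M_\delta)^2-(M-M_\delta)^2$. For small $\delta$, each term with $T\ne M$ is positive.

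Second, some graphs need an exceptional set. Take $X\to Y$ with two root parents of $X$, so that $\rho=1$. Deleting the edges into $X$ leaves $M$ unchanged. By Theorem 1(a), $M$ is then strictly best wherever those edges have no effect.

The gains are of second order or smaller, like the effect that motivated them. We have not computed how large $N$ must be, nor shown that the constant in Theorem 5(b) is the best possible. Extending the flow formula to graphs with hidden variables also remains open.

## References

Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8, 1–14.

Bock, M. E. (1975). Minimax estimators of the mean of a multivariate normal distribution. *Annals of Statistics* 3, 209–218.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42, 855–903.

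Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Annals of Statistics* 18, 471–493.

Efron, B. (1975). Defining the curvature of a statistical problem (with applications to second order efficiency). *Annals of Statistics* 3, 1189–1242.

Geil, O. and Høholdt, T. (2000). Footprints or generalized Bezout's theorem. *IEEE Transactions on Information Theory* 46, 635–641.

Ghosh, J. K. and Subramanyam, K. (1974). Second order efficiency of maximum likelihood estimators. *Sankhyā A* 36, 325–358.

Guo, F. R., Perković, E. and Rotnitzky, A. (2023). Variable elimination, graph reduction and the efficient g-formula. *Biometrika* 110, 739–761.

Henckel, L., Perković, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society B* 84, 579–599.

Johnson, B. McK. (1971). On the admissible estimators for certain fixed sample binomial problems. *Annals of Mathematical Statistics* 42, 1579–1587.

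Kano, Y. (1997). Beyond third-order efficiency. *Sankhyā A* 59, 179–197.

Kuipers, J. and Moffa, G. (2020). The variance of causal effect estimators for binary v-structures. arXiv:2004.09181.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Mou, W., Wainwright, M. J. and Bartlett, P. L. (2022). Off-policy estimation of linear functionals: non-asymptotic theory for semi-parametric efficiency. arXiv:2209.13075.

Perfect, H. (1969). A generalization of Rado's theorem on independent transversals. *Proceedings of the Cambridge Philosophical Society* 66, 513–515.

Rado, R. (1942). A theorem on independence relations. *Quarterly Journal of Mathematics* 13, 83–89.

Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21(188).

Spiess, J. (2017). Unbiased shrinkage estimation. arXiv:1708.06436.

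Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* 9, 1135–1151.

Studený, M., Hemmecke, R. and Lindner, S. (2010). Characteristic imset: a simple algebraic representative of a Bayesian network structure. *Fifth European Workshop on Probabilistic Graphical Models*.

Witte, J., Henckel, L., Maathuis, M. H. and Didelez, V. (2020). On efficient adjustment in causal graphs. *Journal of Machine Learning Research* 21(246).

Wu, E. and Gagnon-Bartsch, J. A. (2018). The LOOP estimator: adjusting for covariates in randomized experiments. *Evaluation Review* 42, 458–488.

## Appendix A. The rank as a flow

We prove Proposition 2. The $\phi_r$ are orthogonal, so by (2) the kernel of $H$ in $\mathcal N$ consists of the vectors orthogonal to every $1_r$ with $\phi_r\ne0$. Let $W_\theta$ be spanned by these indicators and the constants. Then

$$\rho(\theta)=\dim(W_\theta+\mathcal T)-d-1 .\tag{16}$$

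**The Rows that Matter.** The effect $\tau$ does not involve the rows of irrelevant nodes. We claim that $\partial\tau/\partial\theta_{r1}\not\equiv0$ for every row $r=(v,a)$ of a relevant node.

Take a directed path $P$ from $v$ to $Y$ avoiding $X$. Follow a directed path from $X$ towards $Y$ until it first meets $P$, at $w$, and let $P'$ be the part before $w$. Give each node off $P$ a marked state, equal to its state in $a$ if it is a parent of $v$. Choose the tables as follows.

- Nodes on neither path are fixed at their marked states.
- A node of $P'$ after $X$ takes its marked state exactly when its predecessor does.
- Node $v$ equals 1 with probability $\theta_{r1}$ in row $r$, and otherwise equals 0.
- Later nodes of $P$ copy their predecessor, except that $w$, if different from $v$, equals 0 when the last node of $P'$ is not in its marked state.

Intervening with the marked state of $X$ gives $Y=1$ with probability $\theta_{r1}$. The other intervention gives $Y=0$. Thus $\tau=\pm\theta_{r1}$ along this segment in the closure of $\Theta$. Since $\tau$ is a polynomial, the claim follows.

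Let $W$ be spanned by all row indicators of relevant nodes. It contains the constants. We have $W_\theta\subset W$, with equality for generic $\theta$. The generic value $\rho'$ of (16) is therefore also its maximum, and we must show that $\rho'=\rho$.

**Removing the Parameters.** We use the following theorem (Rado, 1942; Perfect, 1969). Given non-empty finite sets of vectors $A_1,\dots,A_d$, the largest dimension spanned by choosing one vector from each is

$$\min_{I\subset\{1,\dots,d\}}\Big\{\dim\operatorname{span}\bigcup_{i\in I}A_i+d-|I|\Big\}.$$

Work modulo $W$. Each parameter occurs in just one of the vectors $s_{rb}=1_{rb}-\theta_{rb}1_r$. Every minor of these vectors is therefore multi-affine in $\theta$. Up to sign, its coefficients are the minors obtained by choosing $1_{rb}$ or $1_r$ in each column. The generic rank is thus the largest rank of such a choice, and

$$\rho'=\min_I\{\dim(W+W_I)-|I|-1\},\qquad W_I=\operatorname{span}\{1_r,1_{rb}:(r,b)\in I\}.\tag{17}$$

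If $I$ contains $(r,b)$, adding another $(r,b')$ raises the dimension by at most one. We may therefore assume that $I$ consists of whole rows, given by a set $E_v$ of parent configurations for each node $v$. Then $|I|=\sum_v(k_v-1)|E_v|$. The space $W_I$ is the sum over $v$ of the spaces of functions of $(z_{\mathrm{pa}(v)},z_v)$ that vanish unless $z_{\mathrm{pa}(v)}\in E_v$.

**Leading Monomials.** We next count leading monomials, as in the footprint bound of coding theory (Geil and Høholdt, 2000). Every function on $\Omega$ is uniquely a combination of the monomials $z^a$, $a\in\Omega$. Order the exponents lexicographically. A subspace has as many leading exponents as its dimension. We identify partial configurations with elements of $\Omega$ by padding with zeros.

Let $E_v^*$ be the set of leading exponents of the functions of $z_{\mathrm{pa}(v)}$ that vanish off $E_v$. Then $|E_v^*|=|E_v|$. Multiplying such a function by $z_u$, for a parent $u$, keeps it zero off $E_v$. It also raises the $u$th entry of the leading exponent by one, unless that entry is already maximal, because reducing $z_u^{k_u}$ in the other terms only lowers their exponents. So $E_v^*$ is closed upwards in the coordinatewise order on parent configurations.

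Let $S$ be the set of sources. The leading exponents of $W+W_I$ include

$$\{0\}\cup S\cup\bigcup_v\big(E_v^*\times\{0,\dots,k_v-1\}\big).\tag{18}$$

Now replace each $E_v$ by $E_v^*$, which leaves $|I|$ unchanged. The functions $e_a(z)=\prod_u\binom{z_u}{a_u}$ form a basis, and $e_a(z)=0$ unless $z\geq a$. After the replacement, $W+W_I$ is therefore spanned by exactly the $e_a$ with $a$ in (18). Its dimension has not increased, so we may restrict (17) to upward closed sets $E_v$.

**Cuts.** For such sets, put $B=\bigcup_v(E_v\times\{1,\dots,k_v-1\})$. This is a set of $|I|$ patterns with heads. The patterns to which it points form $\operatorname{out}(B)=\bigcup_vE_v\setminus\{0\}$. Hence

$$\rho'=\min_B|\partial B|,\qquad\partial B=(S\cup\operatorname{out}(B))\setminus B .$$

Every path from a source to a sink meets $\partial B$, at its first pattern outside $B$.

Conversely, let $\Sigma$ be a set of patterns meeting all such paths. Let $B_0$ be the set of patterns reachable from the sources by paths that avoid $\Sigma$. These all have heads, and $\partial B_0\subset\Sigma$. Whenever $(a,b)\in B_0$ has head $v$, parent part $a$ and head state $b$, add every $(a',b')$ with head $v$, $a'\ge a$ and $b'\geq1$. The enlarged set $B$ has the required form and $\operatorname{out}(B)=\operatorname{out}(B_0)$, so $\partial B\subset\Sigma$.

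Thus $\rho'$ is the smallest size of a set meeting all paths from sources to sinks. By Menger's theorem this equals the largest number of vertex-disjoint such paths, which is $\rho$. ∎

## Appendix B. The moments of the corrections

Let $\bar q_l$ be the average of $q_l(z^i,z^j)$ over $i\ne j$. Under the model it is a bounded U-statistic with mean zero and Hájek projection $N^{-1}\sum_in_l(z^i)$. Each moment of $\sqrt N\bar q_l$, $\sqrt N(\hat p-p)$ and $\sqrt N(\tilde p-p)$ is bounded uniformly in $N$.

Write $\delta_z$ for a point mass, and $\partial_v$ for the derivative along a signed measure $v$ of total mass zero. We use two identities:

$$\hat p^{-ij}-\hat p=\frac{2\hat p-\delta_{z^i}-\delta_{z^j}}{N-2},\tag{19}$$

$$\partial_v\beta_l(p)=(N-2)\sum_zv(z)\,E\Big[\gamma_l\Big(\tilde p+\frac{\delta_z-\delta_{z^1}}{N-2}\Big)\Big].\tag{20}$$

The second follows by differentiating the product measure of the $N-2$ observations $z^1,\dots,z^{N-2}$. The field $D_l$ corresponds to the direction $v_l=p\,Hn_l$.

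**The Global Correction.** For a fixed smooth $g$, (20) shows that $\sqrt ND_l\beta_l\to D_lg_l$ uniformly on $K$. By (19), the difference $\sqrt NU_0-\sqrt N\sum_l\bar q_lg_l(p)$ tends to zero in $L^2$, also uniformly. So $\sqrt N\sigma\le C|g(p)|+o(1)$, with $C$ independent of $\alpha$. Now

$$\sum_lD_lg_l=e^{\alpha\theta_*}\Big(\alpha|D\theta_*|^2+\sum_lD_l^2\theta_*\Big),\qquad|g|=e^{\alpha\theta_*}|D\theta_*| .$$

Lemma 3 gives

$$NJ[U_0]\ge e^{\alpha\theta_*}\big(2\alpha|D\theta_*|^2-C\big)-o(1),$$

again with $C$ independent of $\alpha$. Since $|D\theta_*|$ is bounded away from zero on $K$, a large fixed $\alpha$ proves (12).

**The Bounds in Lemma 4.** Direct differentiation gives

$$|\partial^j\gamma|\le CN^{j/2}\omega,\qquad j=0,1,2 .$$

Since $\chi$ and $L$ are Lipschitz, we also have

$$\omega(p')\le C\,\omega(p)\,\big(1+\sqrt N|p'-p|\big)^5\tag{21}$$

on the whole simplex. So for any fixed exponent, the Lebesgue norms of $\omega(\hat p)$ and $\omega(\tilde p)$ are $O(\omega(p))$. Exchanging $p$ and $p'$ in (21), on the event $\sqrt N|\tilde p-p|\le C$, gives $E[\omega(\tilde p)^2]\ge c\,\omega(p)^2$.

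By (19), $|U_1|\le C(1+\sqrt N|\bar q|)\,\omega(\hat p)$. Hölder's inequality gives $V[U_1]\le C\omega(p)^2$.

Expand (20) to first order, using $\sum_zv_l(z)=0$. This gives

$$D_l\beta_l=E[\partial_{v_l}\gamma_l(\tilde p)]+O(\omega(p)).$$

At the point $\tilde p$, with the directions $v_l$ held at their values at $p$,

$$\sum_l\partial_{v_l}\gamma_l=\sqrt N\chi^4\sum_{i,j}\partial_iF_j(\xi)\sum_lA_{lj}\,\partial_{v_l}L_i+O(\omega).$$

Whenever $\chi(\tilde p)\ne0$, the innermost sum is $\delta_{ij}+O(|\tilde p-p|)$. For $p$ near the support of $\chi$ this follows from (13). For other $p$ it holds because $|\tilde p-p|$ is bounded away from zero. Taking expectations and applying Lemma 3 gives the stated formula for $J[U_1]$.

**The Limits in Lemma 4.** For fixed $F$, expand (11) about $\hat p$ using (19). The remainder after the linear term is $O(N^{-1/2})$. The linear term is

$$\frac{\sqrt N}{N-2}\sum_l\partial_{\hat v_l}\gamma_l(\hat p),$$

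where $\hat v_l$ is the average of $q_l(z^i,z^j)(2\hat p-\delta_{z^i}-\delta_{z^j})$ over $i\neq j$. In probability, $\hat v_l\to-p\,n_l$. By (1), the derivative of $L$ in this normal direction is zero, so the linear term tends to zero. Hence

$$U_1=\sum_l\sqrt N\bar q_l\,\gamma_l(\hat p)+o_P(1).$$

The vectors $\sqrt N\bar q$ and $\xi(\hat p)$ are jointly asymptotically Gaussian. Their limits are independent, because $n_l\in\mathcal N$ while $\nabla L_i\in\mathcal T$. Also $\xi(\tilde p)$ has the same limit as $\xi(\hat p)$. The fourth moments of $U_1$ are bounded, and (14) follows. ∎

## Appendix C. The constants

We prove Theorem 5. At $\theta_0$, choose an orthonormal basis $\nu_j$ of $\mathcal N$ for which the $H\nu_j$ are orthogonal. Order it so that the non-zero images come first, with $\|H\nu_j\|^2=\lambda_j$.

**The Upper Bound.** Split the trace in (6) into blocks according to $\mathcal T\oplus\mathcal N$. The normal–normal block of $H$ vanishes by (2). The tangent–tangent block of $\nabla^2u$ is $O(\sqrt N\sigma)$ by (7). Using (5) for the mixed blocks,

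$$J[U]=\frac2N\,E\Big[U\sum_{i\ne i'}\sum_j(H\nu_j)(z^i)\,\nu_j(z^{i'})\Big]+O(\sigma/\sqrt N).$$

Since $\mathcal T\perp\mathcal N$, the sum multiplying $U$ has second moment $N(N-1)\kappa$. Therefore

$$N^2\Delta_T\le2\sigma\big(\sqrt\kappa+CN^{-1/2}\big)-\sigma^2\le\big(\sqrt\kappa+CN^{-1/2}\big)^2 .$$

**Attaining It.** If $\kappa=0$, take $T=M$. Otherwise use the local correction with $s=\rho(\theta_0)$. Choose $L$ linear in $\theta-\theta_0$ with $\nabla L_j=H\nu_j$ at $\theta_0$, and let $\chi=1$ near $p_{\theta_0}$. At $\theta_0$ we then have $m_j=\nu_j/\lambda_j$, and $\zeta$ has covariance $\Lambda=\operatorname{diag}(\lambda_j)$.

For a field $F(h)=\varphi(|h|^2)\Lambda h$, equation (14) gives the limiting gain

$$E\big[2\operatorname{div}F(\zeta)-|\zeta|^2\varphi(|\zeta|^2)^2\big].\tag{22}$$

Take $\varphi(t)=(1+\delta t)^{-1}$ and let $\delta\to0$. By dominated convergence, (22) tends to $2\kappa-E|\zeta|^2=\kappa$. This proves (a).

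**Avoiding Any Loss.** For (b) we adapt a James–Stein field of the kind studied by Bock (1975), making it decay slightly faster. Fix $0<\delta\le1/2$ such that $a=\kappa-2(1+\delta)\lambda_1$ is positive, and set

$$\varphi(t)=\frac a{(\delta+t)(1+t)^\delta},\qquad\bar F(h)=[h]^{-1-2\delta}.$$

Then $0\geq t\varphi'(t)\ge-(1+\delta)\varphi(t)$ and $t\varphi(t)\le a$. Consequently

$$\operatorname{div}F=\kappa\varphi+2\varphi'\,h^{\top}\Lambda h\ge a\varphi,\qquad|h|^2\varphi^2\le a\varphi .$$

By continuity of the Gram matrix of the $m_j$, we can choose $O$ so small that $\|\sum_jF_jm_j\|^2\le\frac32a\varphi$ throughout it. We claim that, for large $N$,

$$J[U_1]-\tfrac76V[U_1]\ge-CN^{-1-\delta}\qquad\text{on }K.\tag{23}$$

Put $\Gamma=(\chi+N^{-1/2})^4[\xi]^{-2-2\delta}$. It obeys (21) with exponent 7, so the main term of $J[U_1]$ in Lemma 4 is at least $c\Gamma-CN^{-2}$. Also $\omega\le C\Gamma^q$, where

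$$q=\frac{1+2\delta}{2+2\delta}\in\Big(\frac12,\frac23\Big].$$

The left side of (23) is therefore at least

$$c\Gamma-C\Gamma^{2q}-C\Gamma^qN^{-1/2}-CN^{-2}.$$

By Young's inequality, $C\Gamma^qN^{-1/2}\le\frac c2\Gamma+C'N^{-1-\delta}$. Since $2q>1$, (23) holds wherever $\Gamma$ is below a small constant.

On the rest of $K$, for large $N$, the cutoff $\chi$ is bounded away from zero and $\xi$ is bounded. Every sequence of such points has a subsequence to which (14) applies. Along it, the left side of (23) has a limit of at least

$$\chi^4\big(2-\tfrac76\cdot\tfrac32\big)\,a\,E[\varphi(|\zeta|^2)]>0 .$$

This proves (23).

Now take $U=U_1+t_0U_0$, so that $V[U]\le\frac76V[U_1]+7t_0^2V[U_0]$. For a small fixed $t_0>0$, (12) and (23) give $\Delta_T>0$ throughout $K$ for all large $N$.

The term $U_0$ does not affect the limit (22) at $\theta_0$, which is at least $aE[\varphi(|\zeta|^2)]$. Letting $\delta\to0$ and applying Fatou's lemma gives the first inequality in (b). The second follows from Jensen's inequality, since $E[\sum_j\lambda_jG_j^2]=\kappa$. ∎
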